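\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\sH}{\mathsf H}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Cas}{Cas}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Depth Collapse in Module Networks:\\ A Converse to Modular Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade of universal modules $\R^m\to\R^m$ is universal. One would expect much weaker modules to suffice, with depth supplying the missing power. This paper shows that, for uniform approximation in every dimension $m\ge2$, depth can supply only changes of coordinates. For an arbitrary family of continuous modules, the cascades are universal if and only if they approximate all homeomorphisms and \emph{single} modules are already universal up to homeomorphisms of the input and output. The reason is that a generic target cannot be computed gradually. In any sufficiently accurate cascade, each intermediate representation is, up to a homeomorphism, close either to the input or to the final answer. We also prove a sharp quantitative form for $m\ge5$. Arbitrarily long cascades of ReLU modules with $P$ parameters each have the same worst-case rate as one module: $P^{-2s/m}$ for deep modules on $C^s$ targets, and $(P\log P)^{-1/m}$ for wide modules on $C^1$ targets.
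\end{abstract}

\section{Introduction}

Many deep models apply a long sequence of blocks to a state of fixed size. In unaugmented residual networks and in iterative refinement schemes, this state lives in the same space as the input and the output. Such designs rest on the expectation that many simple steps can replace one complicated step.

Approximation theory supports this expectation in several settings. Shallow networks need unbounded width to be universal \cite{cyb,hsw}, whereas residual and Transformer blocks of fixed size are universal in $L^p$ once they are stacked \cite{lj,yun,zzy}. For uniform approximation of maps $\R^m\to\R^m$, blocks of fixed size suffice if the state is enlarged to dimension $2m$ \cite{hs,zzy}. The familiar obstructions for smaller states rely on special features of the layers, such as monotone activations \cite{joh,hwa}, and blocks that can fold the space escape such arguments \cite{rl}. For unrestricted blocks, the lower bound in \cite{zzy} says only that the state needs dimension at least $m$.

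Wang \cite{wang} proposed to study cascades $\R^m\to\R^m\to\cdots\to\R^m$ independently of their architecture. That work assumes that every block is a Universal Approximation Module (UAM). It describes the network as refining its estimate progressively while keeping the target recoverable from every layer; see also \cite{wwl}. Two questions are left open. First, the UAM assumption is very strong, and a general method should say what is actually required of the modules. Second, it is unclear whether the modules can share the work, so that a longer cascade could use smaller modules.

This paper answers both questions. Its contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for a cascade to be universal when $m\ge2$, with no assumption on the modules beyond continuity. Up to changes of coordinates, the UAM assumption is necessary (Theorem~\ref{th:collapse}).
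\item We describe the approximation paths of a generic target. Every representation retains either essentially the whole input or essentially nothing beyond the output (Theorem~\ref{th:prime}).
\item For $m\ge5$, we determine the worst-case rate of arbitrarily long cascades of ReLU modules of fixed width or of fixed depth. It equals the rate of one module (Theorem~\ref{th:rate} and Corollary~\ref{co:rate}).
\end{itemize}

\section{Theoretical Analysis of Depth Collapse in Module Networks}

\subsection{Problem Setup}
Let $\cC=C(\R^m,\R^m)$, with the completely metrizable topology of uniform convergence on compact sets. Write $\|g\|_\cX=\sup_{x\in\cX}|g(x)|$. Let $\cG\subset\cC$ be the group of homeomorphisms. We often denote composition by juxtaposition.

A \emph{module family} is any subset $\cH\subset\cC$. A module may be arbitrarily wide and deep internally. The set of cascades is
$$
\Cas(\cH)=\{H_N\circ\cdots\circ H_1: N\ge1,\ H_i\in\cH\}.
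$$
The representation after $i$ modules is $\phi_i=H_i\circ\cdots\circ H_1$, with $\phi_0=\id$. We ask when $\Cas(\cH)$ is dense in $\cC$.

\subsection{Key Definitions and Preliminaries}

\textbf{Definition (Universality up to Coordinates).}
A family $\cH$ is \emph{universal} if it is dense in $\cC$. It is \emph{universal up to coordinates} if
$$
\cG\cH\cG=\{\beta\circ H\circ\alpha:\ H\in\cH,\ \alpha,\beta\in\cG\}
$$
is dense in $\cC$. Each of these maps uses only one module.

\medskip\noindent
\textbf{Definition (Prime Target).}
A map $f\in\cC$ is \emph{prime} if, for every compact $\cX$ and $\varepsilon>0$, it has a neighborhood $\mathcal U$ with the following property. Whenever $\phi,\psi\in\cC$ and $\psi\circ\phi\in\mathcal U$, there is $\gamma\in\cG$ such that
\begin{equation}\label{eq:alt}
\|\gamma\circ\phi-\id\|_\cX<\varepsilon
\qquad\text{or}\qquad
\|\gamma\circ\phi-f\|_\cX<\varepsilon .
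\end{equation}

The hypothesis $\psi\circ\phi\in\mathcal U$ is an approximate form of the Target Recoverability condition $f=\psi\circ\phi$ of \cite{wang}. A lemma in that paper asserts that target-recoverable maps are dense. This is not correct: for $f=\id$ they are injective, and injective maps cannot approximate $(|x_1|,x_2,\dots,x_m)$ on the unit ball. Our results show how restrictive recoverability is.

\subsection{Main Result}

\begin{theorem}[All-or-Nothing Representations]\label{th:prime}
For $m\ge2$, the prime maps contain a dense $G_\delta$ subset of $\cC$.
\end{theorem}

\begin{theorem}[Depth Collapse]\label{th:collapse}
Let $m\ge2$ and let $\cH\subset\cC$ be arbitrary. Every prime map in the closure of $\Cas(\cH)$ lies in the closure of $\cG\cH\cG$. Moreover, $\Cas(\cH)$ is universal if and only if both of the following hold:
\begin{itemize}
\item[(I)] every homeomorphism is a limit of cascades;
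\item[(II)] $\cH$ is universal up to coordinates.
\end{itemize}
\end{theorem}

\begin{corollary}[Hybrid Architectures]\label{co:hybrid}
Let $m\ge2$. If $\Cas(\cH_1\cup\dots\cup\cH_k)$ is universal, then one of the families $\cH_j$ is universal up to coordinates by itself.
\end{corollary}

\noindent\textit{Note:} The neighborhood in the definition of a prime map depends on neither the depth nor the modules. No Lipschitz bound is imposed on any part of the network.

\subsection{Proof Sketch: Targets with a Single Fold}

Call a piecewise linear (PL) map \emph{one-fold} if the region where it preserves orientation is connected, and so is the region where it reverses orientation. The precise definition is in Appendix~\ref{ap:sign}. The proof has three steps.
\begin{itemize}
\item Suppose $\psi\phi$ is close to a one-fold map $f$. The local degree of $\phi$ is $\pm1$ and is constant on each of the two regions. If the two signs agree, $\phi$ is nearly injective. If they differ, $\phi$ has already merged all the sheets that $f$ merges (Appendix~\ref{ap:sign}).
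\item Controlled topology turns these two conclusions into the homeomorphisms in \eqref{eq:alt} (Appendix~\ref{ap:straight}). The first case is a local form of Ferry's theorem on maps with small fibers \cite{fer}.
\item For $m\ge2$, a small perturbation joins all the folds of any map into one (Appendix~\ref{ap:dense}). This elementary construction is in the spirit of Eliashberg's theorem on maps with prescribed folds \cite{eli}.
\end{itemize}
Along a cascade, the first alternative in \eqref{eq:alt} holds at the input and the second at the output. The module at which the alternative switches approximates $f$ on its own, in suitable coordinates.

\subsection{Discussion}

Neither condition in Theorem~\ref{th:collapse} implies the other. The family $\cG$ satisfies only (I), and the $1$-Lipschitz maps satisfy only (II). Their union has universal cascades, but it is not itself universal, since it cannot approximate $(10|x_1|,x_2,\dots,x_m)$. Thus the changes of coordinates cannot be omitted.

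The assumption $m\ge2$ is needed. On the line, PL maps with at most three monotone pieces fail (II), yet their cascades are universal. To see this, take a proper PL map with no flat pieces, and select a bounded monotone piece with the shortest image. The images of both neighbors cover its image, so this zigzag can be performed first. What remains has two fewer pieces, and we repeat. This is the crimping argument from paper folding \cite{ark}.

Our results are compatible with an error that decreases from layer to layer, as in \cite{wang,wwl}, because homeomorphisms can reduce the error. It is the discarding of information that cannot be spread over the layers.

\section{Approximation Rates: Cascades of ReLU Modules}

Consider a feedforward architecture $\R^m\to\R^m$ with $U\ge1$ ReLU units in $L$ hidden layers, affine outputs, and arbitrary skip connections. Each weight or bias is either fixed or one of $P\ge1$ real parameters. Let $\cH$ be the family it realizes, and put
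$$
M=P\cdot\min\{U,\ L^2\log(2U)\}.
$$
For an integer $s\ge1$, let $\mathcal B^s$ be the unit ball of $C^s([0,1]^m,\R^m)$. The worst-case error of a class $\mathcal F$ is
$$
E_s(\mathcal F)=\sup_{f\in\mathcal B^s}\ \inf_{F\in\mathcal F}\|F-f\|_{[0,1]^m}.
$$

\begin{theorem}[Depth-Independent Lower Bound]\label{th:rate}
For $m\ge5$ and $s\ge1$ there is $c=c(m,s)>0$ such that every such architecture satisfies
$$
E_s\big(\Cas(\cH\cup\cG)\big)\ \ge\ c\,M^{-s/m}.
$$
\end{theorem}

Here the number of modules is unlimited, each module has its own parameters, and arbitrary homeomorphisms may be inserted for free.

\begin{corollary}[Sharp Rates]\label{co:rate}
Let $m\ge5$ and let the modules be fully connected.
\begin{itemize}
\item If their width is a sufficiently large constant and their depth grows, then
$E_s(\Cas(\cH))\asymp E_s(\cH)\asymp P^{-2s/m}$.
\item If their depth is a sufficiently large constant and their width grows, then
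$E_1(\Cas(\cH))\asymp E_1(\cH)\asymp (P\log P)^{-1/m}$.
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.}
In the two cases $M\asymp P^2$ and $M\asymp P\log P$, so Theorem~\ref{th:rate} gives the lower bounds. The upper bounds hold for one module. A network of sufficiently large fixed width and depth $L$ attains error $O(L^{-2s/m})$ \cite{yar,sie}. A network of sufficiently large fixed depth and width $w$ attains error $O((w^2\log w)^{-1/m})$ on Lipschitz functions \cite{syz}. Apply these results to each output coordinate. \qed

\medskip
For one network, lower bounds of this form come from the VC dimension \cite{gj,bhlm}. That method says nothing here, because cascades of one-neuron residual blocks on $\R^m$ are already dense in $L^p$ \cite{zzy}. We use instead the \emph{coincidence set} of a module,
$$
\Delta_H=\{(z,z')\in\R^{2m}:H(z)=H(z')\}.
$$
For each prime number $q<2^{n^m}$ we build a target in $\mathcal B^s$ with the following property: every cascade that approximates it within $cn^{-s}$ contains a module for which the homology of $\Delta_H$ has an element of order $q$. A given architecture can produce only $2^{O(M)}$ such primes. The proof is in Appendix~\ref{ap:rate}.

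Betti numbers have been used before to measure expressivity \cite{eg}. They cannot give our bound, because a deep module can have exponentially large Betti numbers. It is the identity of the prime $q$ that carries the required $n^m$ bits.

\section{Conclusion}
For uniform approximation by cascades on $\R^m$ with $m\ge2$, the modular sufficient condition is also necessary up to coordinates, and a generic target is computed by a single module. For ReLU modules in the two standard regimes and $m\ge5$, unlimited cascading improves the worst-case error by at most a constant factor. We have not obtained sharp rates for $2\le m\le4$, or when module width and depth grow together. Our theorems concern states of the same dimension as the input and output, and make no claim about wider states or scalar outputs.

\appendix

\section{The Sign Dichotomy}\label{ap:sign}

\paragraph{Preliminaries.}
Let $f\in\cC$ be the identity outside a compact set. Suppose there are locally finite rectilinear triangulations $\mathcal S,\mathcal T$ of $\R^m$ such that $f$ maps each simplex of $\mathcal S$ affinely and bijectively onto a simplex of $\mathcal T$. We call the $m$-simplices \emph{cells}. For a cell $\sigma$ of $\mathcal S$, let $\sgn\sigma$ be the sign of the Jacobian of $f$ on $\sigma$.

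We say that $f$ is \emph{one-fold} if any two cells of equal sign are joined by a chain of cells of that sign in which consecutive cells share a facet. This property survives subdivision. The identity is one-fold.

For a compact convex body $B$, put $B_j=\{x\in B:\dist(x,\partial B)\ge j\}$. Choose $B$ so large that $B_{10}\neq\emptyset$, $f=\id$ outside $B_{10}$, and $f(B_{10})\subset B_{10}$. Then $f^{-1}(B_j)=B_j$ for $j\le10$. Let $\eta\le1$ bound the diameters of the simplices of $\mathcal S$ and $\mathcal T$ that meet $B$. Let $\Lambda\ge1/\eta$ be a Lipschitz constant for the barycentric coordinate functions $\lambda_v$ of $\mathcal T$ on the $1$-neighborhood of $B$.

A \emph{factorization} is a pair of continuous maps $\phi:B\to\R^m$ and $\psi:\R^m\to\R^m$ with
\begin{equation}\label{eq:delta}
\|\psi\phi-f\|_B\le\delta:=\frac1{100(m+1)\Lambda}.
\end{equation}
We repeatedly use the consequence
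\begin{equation}\label{eq:TR}
\phi(x)=\phi(x')\ \Longrightarrow\ |f(x)-f(x')|\le2\delta .
\end{equation}

For a simplex $\rho$ of either triangulation, let $b_\rho$ be its barycenter, and set
$$
\lambda_\rho=\min_{v\in\rho}\lambda_v,\qquad
\st\rho=\{\lambda_\rho>0\},\qquad
C_\rho=\{\lambda_\rho\ge 1/(2m+2)\}.
$$
The set $C_\rho$ is star-shaped about $b_\rho$ and contains the barycenter of every cell containing $\rho$. For $\tau\in\mathcal T$, the set $f^{-1}(\st\tau)$ is the disjoint union of the stars $\st\rho$ with $f(\rho)=\tau$. On each such star $\lambda_\tau f=\lambda_\rho$, and on its boundary $\lambda_\tau f=0$. Hence, for simplices in $B_3$, \eqref{eq:TR} gives
\begin{equation}\label{eq:miss}
\phi(C_\rho)\cap\phi(\partial\st\rho')=\emptyset\qquad\text{whenever } f(\rho)=f(\rho').
\end{equation}

\paragraph{Local degrees.}
The product formula for the Brouwer degree \cite[\S5]{dei} states that
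$$
\deg(\psi\phi,\Omega,y)=\sum_A\deg(\phi,\Omega,A)\deg(\psi,A,y),
$$
where $A$ runs over the bounded components of $\R^m\setminus\phi(\partial\Omega)$. A component with a nonzero term lies in $\phi(\Omega)$ and meets $\psi^{-1}(y)$. So if the left side is $\pm1$ and $\phi$ maps all solutions of $\psi\phi(x)=y$ in $\Omega$ into one component, then both factors for that component are $\pm1$.

Apply this first to $\Omega=\inte B$ and $y\in B_2$. Let $W$ be the component of $\R^m\setminus\phi(\partial B)$ containing $\phi(B_1)$. After inserting a reflection and its inverse between $\phi$ and $\psi$ if necessary, we obtain
\begin{equation}\label{eq:W}
\deg(\phi,\inte B,W)=\deg(\psi,W,y)=1,\qquad \phi(B_1)\subset W\subset\phi(B).
\end{equation}

Next let $\sigma\subset B_3$ be a cell and $y=f(b_\sigma)$. Let $W_\sigma$ be the component of $\R^m\setminus\phi(\partial\sigma)$ containing $\phi(C_\sigma)$. We obtain
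\begin{equation}\label{eq:d}
d(\sigma):=\deg(\phi,\inte\sigma,W_\sigma)=\pm1,\qquad
\deg(\psi,W_\sigma,y)=d(\sigma)\sgn\sigma .
\end{equation}
The set $Z_\sigma:=\phi(\sigma)\cap\psi^{-1}(y)$ is nonempty and compact, lies in $\phi(C_\sigma)$, and equals $W_\sigma\cap\psi^{-1}(y)$.

Call the factorization \emph{lossless} if $d(\sigma)=1$ for all cells in $B_3$, and \emph{complete} if $d(\sigma)=\sgn\sigma$ for all of them. By excision, it is lossless if $\phi$ is injective, and complete if $\psi$ is injective on $\phi(B)$.

\begin{lemma}\label{le:sign}
Every factorization of a one-fold map is lossless or complete.
\begin{itemize}
\item[(a)] If it is lossless, there is $r\in\cC$ with $\|r\phi-\id\|_{B_5}\le3\eta$.
\item[(b)] If it is complete, then $\deg(\phi,\inte\sigma',\phi(b_\sigma))=\pm1$ for all cells $\sigma,\sigma'\subset B_3$ with the same image. Moreover, $\phi(f^{-1}(C_v))$ is connected for each vertex $v\in B_4$ of $\mathcal T$.
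\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}

\textbf{1. The dichotomy.}
Let cells $\sigma,\sigma'\subset B_3$ of equal sign share a facet $\rho$. Then $f(\sigma)\ne f(\sigma')$. By \eqref{eq:miss}, $\deg(\phi,\st\rho,\phi(x))$ is constant for $x\in C_\rho$. By \eqref{eq:TR} and excision, it equals $d(\sigma)$ at $b_\sigma$ and $d(\sigma')$ at $b_{\sigma'}$. Hence $d$ is constant on the negative cells, all of which lie in $B_{10}$.

Every positive cell in $B_3$ is joined by a positive chain within $B_3$ to a cell disjoint from $B_{10}$: follow a chain leaving $B$ and stop at the first such cell. That cell is the only one over its image, so it has $d=1$ by \eqref{eq:W} and excision. Thus $d=1$ on positive cells, and the value on negative cells decides between the two cases.

\textbf{2. The lossless case.}
Fix a vertex $v\in B_4$ of $\mathcal T$. For vertices $w,w'$ over $v$, the integer
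$$
n(w,w')=\deg(\phi,\st w',\phi(x)),\qquad x\in C_w,
$$
is well defined by \eqref{eq:miss}. Evaluate it at $x=b_\sigma$ for a cell $\sigma\ni w$. By excision, it is the sum of $\deg(\phi,\inte\sigma',\phi(b_\sigma))$ over the cells $\sigma'\ni w'$ with $f(\sigma')=f(\sigma)$. Such a term vanishes if $\phi(b_\sigma)\notin\phi(\sigma')$. Otherwise $\phi(b_\sigma)\in\phi(C_{\sigma'})$ by \eqref{eq:TR}, and the term is $d(\sigma')=1$. Therefore $n(w,w')\ge0$ and $n(w,w)\ge1$. Since $\sum_{w'}n(w,w')=1$ by \eqref{eq:W}, we get $n(w,w')=0$ for $w\ne w'$.

Now let $\phi(x)=\phi(x')$ with $x,x'\in B_5$. Choose $v$ with $\lambda_v(f(x))\ge1/(m+1)$. Then $x\in C_w$ and $x'\in C_{w'}$ for some $w,w'$ over $v$. Evaluating at the common image gives $n(w,w')=n(w',w')\ne0$. Hence $w=w'$ and $|x-x'|\le2\eta$.

By compactness, there is $t>0$ such that $|\phi(x)-\phi(x')|<t$ implies $|x-x'|\le3\eta$ on $B_5$. Take a partition of unity $(\chi_j)$ on $\phi(B_5)$ subordinate to finitely many open $t$-balls with centers $\phi(x_j)$, $x_j\in B_5$. Any continuous extension of $r=\sum_j\chi_jx_j$ proves (a).

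\textbf{3. The complete case.}
Fix a cell $\tau\subset B_3$ of $\mathcal T$ and consider the cells over it. Suppose $Z_\sigma$ meets $Z_{\sigma'}$. By \eqref{eq:miss}, the connected set $\phi(C_\sigma)$ then lies in $W_{\sigma'}$, so $Z_\sigma\subset Z_{\sigma'}$. By symmetry the two sets are equal.

The distinct sets $Z_\sigma$ thus partition $W\cap\psi^{-1}(b_\tau)$ into compact pieces. By \eqref{eq:d}, each piece contributes $+1$ to $\deg(\psi,W,b_\tau)=1$. So there is only one piece, and $\phi(b_\sigma)\in W_{\sigma'}$ for all $\sigma,\sigma'$ over $\tau$. This is the first claim of (b).

Since $f$ has degree one, some vertex $w_0$ over $v$ has a star that maps with nonzero degree, and hence onto $\st v$. Given $w$ over $v$ and a cell $\sigma\ni w$, there is therefore a cell $\sigma'\ni w_0$ with the same image. The connected sets $\phi(C_w)$ and $\phi(C_{w_0})$ both contain $Z_\sigma=Z_{\sigma'}$. Hence $\phi(f^{-1}(C_v))=\bigcup_w\phi(C_w)$ is connected. \qed

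\section{From Degrees to Homeomorphisms}\label{ap:straight}

A map $p:S^m\to S^m$ is an \emph{$\varepsilon$-equivalence} if there are a map $g$ and homotopies $pg\simeq\id$ and $gp\simeq\id$ such that the tracks of the first, and the $p$-images of the tracks of the second, have diameter less than $\varepsilon$. We use the following case of the $\alpha$-approximation theorem.

\begin{quote}
\emph{For every $\alpha>0$ there is $\varepsilon>0$ such that every $\varepsilon$-equivalence $S^m\to S^m$ is within distance $\alpha$ of a homeomorphism.}
\end{quote}

It is due to Chapman and Ferry \cite{cf} for $m\ge5$, to Ferry and Weinberger for $m=4$, and to Jakobsche for $m=2,3$, using the Poincar\'e conjecture when $m=3$. See \cite[Theorem 4.7]{ln} for the statement in all dimensions. Steps 2 and 3 below adapt standard arguments for cell-like maps \cite{lac}.

\begin{lemma}\label{le:straight}
Let $m\ge2$ and let $f$ be one-fold. Let $(\phi_k,\psi_k)$ be complete factorizations of $f$ on balls about $0$ of radii $R_k\to\infty$, with meshes $\eta_k\to0$. Then there are $\beta_k\in\cG$ such that $\beta_k\phi_k\to f$ uniformly on compact sets.
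\end{lemma}

\noindent\textbf{Proof.}
Note that $\delta_k\to0$. Regard $S^m$ as $\R^m\cup\{\infty\}$. Let $c_k:\R^m\to S^m$ be a radial map that is the identity for $|y|\le R_k-3$, stretches the next unit shell out to infinity, and equals $\infty$ for $|y|\ge R_k-2$. With $W_k$ as in \eqref{eq:W}, define
$$
p_k=c_k\psi_k\ \text{ on }W_k,\qquad p_k=\infty\ \text{ on }S^m\setminus W_k.
$$
This map is continuous, because $\partial W_k$ lies in the $\phi_k$-image of the boundary sphere. It has degree one, so it is onto. Write $V_k(D)=p_k^{-1}(D)$. For bounded $D$ and large $k$, this is the part of $\psi_k^{-1}(D)$ in the image of $\phi_k$. We prove the following statement for every $y\in S^m$.

\begin{quote}
$(*)$ Each neighborhood $D'$ of $y$ contains a neighborhood $D$ such that the inclusion $V_k(D)\to V_k(D')$ is null-homotopic for all large $k$.
\end{quote}

\textbf{1. Components, homology and loops.}
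Let $D\subset T\subset D'$ be concentric balls about $y\in\R^m$ of strictly increasing radii, with $T$ closed and the others open. For large $k$,
\begin{equation}\label{eq:sandwich}
\phi_k^{-1}(V_k(D))\subset f^{-1}(T)\subset\phi_k^{-1}(V_k(D')).
\end{equation}
The sets $C_v$ that meet $T$ form a finite closed cover of a connected set, and $f$ is onto. By Lemma~\ref{le:sign}(b), the union of the corresponding sets $\phi_k(f^{-1}(C_v))$ is connected. Thus $V_k(D)$ lies in one component of $V_k(D')$ for large $k$. This holds for balls of any size.

Now take $T$ small. Then $f^{-1}(T)$ is a finite disjoint union of compact star-shaped sets. Let $A$ be a component of $V_k(D)$. By \eqref{eq:W}, $\phi_k:\phi_k^{-1}(A)\to A$ is a proper map of oriented manifolds of total degree one. By Poincar\'e duality it is surjective on homology. Together with \eqref{eq:sandwich}, this shows that $V_k(D)\to V_k(D')$ is zero on homology in positive degrees.

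Let $\tilde A\to A$ be the connected covering associated with the kernel of $\pi_1(A)\to\pi_1(V_k(D'))$. By \eqref{eq:sandwich}, $\phi_k$ lifts to $\tilde A$ on each component of $\phi_k^{-1}(A)$, and the lift is proper. The degree of $\phi_k$ at a point of $A$ is the sum of the degrees of the lift over its fiber. These degrees are all equal and their sum is one, so the covering has one sheet. Hence the inclusion is also trivial on fundamental groups.

\textbf{2. Proof of $(*)$ for $y\in\R^m$.}
We show by induction on $j$ that $D$ can be chosen so that, for large $k$, the inclusion factors up to homotopy through a $j$-connected CW complex. For $j=1$, use Step 1 to extend the inclusion over arcs joining the components and over discs killing the loops.

For the inductive step, choose $D_0\subset D_1\subset D_2\subset D'$ with factorizations
$$
V_k(D_0)\to Y\to V_k(D_1)\to V_k(D_2)\to Y'\to V_k(D'),
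$$
where $Y,Y'$ are $j$-connected and the middle inclusion is zero on $\sH_{j+1}$. By the Hurewicz theorem, $Y\to Y'$ is zero on $\pi_{j+1}$. It therefore extends over cells attached to $Y$ to kill $\pi_{j+1}(Y)$. This completes the induction. Since $V_k(D)$ has dimension $m$, the case $j=m$ gives $(*)$.

\textbf{3. Approximate lifting.}
Suppose $(*)$ holds at every point of a compact set $Y\subset S^m$. Then for each $\varepsilon>0$ there is $\varepsilon'>0$ such that the following holds for all large $k$. Let $(X,X_0)$ be a compact polyhedral pair with $\dim X\le m+1$. Let $h:X\to Y$ and $g_0:X_0\to S^m$ be maps with $p_kg_0$ within $\varepsilon'$ of $h$. Then $g_0$ extends to $g:X\to S^m$ with $p_kg$ within $\varepsilon$ of $h$.

Indeed, subdivide $X$ until the simplices have sufficiently small $h$-images. Lift the vertices outside $X_0$ by surjectivity, and extend over successive skeleta using $(*)$. There are at most $m+1$ stages. At each stage a finite cover of $Y$ and its Lebesgue number give tolerances independent of $X$ and of large $k$.

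\textbf{4. Proof of $(*)$ at infinity.}
Put $D_t=\{|y|>t\}\cup\{\infty\}$. Take $t$ so large that $f=\id$ for $|y|\ge t$, and let $Y=\{t+1\le|y|\le t+2\}$. By Step 1, for large $k$ there is a connected compact PL $m$-manifold $Q$ with
$$
V_k(\{|y|\le t+1\})\subset\inte Q,\qquad Q\subset V_k(\{|y|<t+2\}).
$$
Then $\psi_k(\partial Q)\subset Y$. On $\partial Q$, the inclusion and the map $\phi_k\psi_k$ have $p_k$-images within $\delta_k$ of each other. By Step 3, they are homotopic in $V_k(D_t)$ for large $k$.

Choose $z_0\in\inte Q$. The space $Q\setminus\{z_0\}$ retracts onto a complex of dimension at most $m-1$ containing $\partial Q$. Since $Y\simeq S^{m-1}$ is $(m-2)$-connected, $\psi_k|_{\partial Q}$ extends to a map $Q\setminus\{z_0\}\to Y$. Compose it with $\phi_k$, which maps $Y$ into $V_k(D_t)$. By homotopy extension, the inclusion of $\partial Q$ also extends to a map $Q\setminus\{z_0\}\to V_k(D_t)$.

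Extend this map by the identity outside $Q$. We find that $V_k(D_{t+2})\to V_k(D_t)$ factors through the contractible space $S^m\setminus\{z_0\}$.

\textbf{5. Conclusion.}
Apply Step 3 with $Y=S^m$. Lifting $h=\id$ gives $g_k$ with $p_kg_k$ close to the identity, and hence homotopic to it along short geodesics. Lifting the constant homotopy of $p_k$, with ends $\id$ and $g_kp_k$, gives the other homotopy. So for each $\varepsilon$, the map $p_k$ is an $\varepsilon$-equivalence for large $k$.

The $\alpha$-approximation theorem gives homeomorphisms $\beta_k$ of $S^m$ whose distance from $p_k$ tends to zero. After composing with rotations that tend to the identity, they fix $\infty$. On each compact set, $p_k\phi_k=\psi_k\phi_k$ for large $k$. Hence $\beta_k\phi_k\to f$. \qed

\section{Density of One-Fold Maps and the Collapse Theorem}\label{ap:dense}

We use the Kuhn triangulation of $\R^m$. Its cells have vertices $v$, $v+e_{\pi(1)}$, $v+e_{\pi(1)}+e_{\pi(2)},\dots,v+(1,\dots,1)$, where $v\in\Z^m$ and $\pi$ is a permutation.

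\begin{lemma}\label{le:dense}
For $m\ge2$, one-fold maps are dense in $\cC$.
\end{lemma}

\noindent\textbf{Proof.}
It suffices to approximate a map that is the identity outside a cube $Q$. Interpolate it on a fine Kuhn triangulation and perturb finitely many vertex values. After enlarging $Q$, this gives a nearby map $f_0$ that is affine and nonsingular on each cell, is the identity on cells missing $Q$, and maps cells to sets of arbitrarily small diameter. Choose lattice coordinates in which the vertex set is $\Z^m$ and $Q\subset\{x_1>2\}$.

\textbf{1. A coloring.}
For large $J$, color black the lattice points of the plates
$$
A_j=\{x_1=2j-1,\ |x_i|\le J+j\text{ for }i\ge2\},\qquad 1\le j\le J,
$$
and the points $v_j=(2j,J+j+1,\dots,J+j+1)$ for $1\le j<J$. Color all other vertices white. Every cell meeting $Q$ has a black vertex.

The point $v_j$ has exactly two black neighbors, one in $A_j$ and one in $A_{j+1}$. So the black vertices span a connected graph. No cell is entirely black, since it would contain some $v_j$ and $m\ge2$ black neighbors of $v_j$ in a single plate. The white vertices also span a connected graph, because each lies on a white coordinate ray going to infinity.

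Let $u$ be the PL function equal to $-1$ at black vertices and $1$ at white vertices. Then $\{u<0\}$ and $\{u>0\}$ are connected open sets.

\textbf{2. Prescribing the signs.}
On the cross-polytope $\{\|x\|_1\le1\}$, consider for small $t>0$ the map
$$
\theta(x)=x-(1+t)(1-\|x\|_1)e_1 .
$$
It fixes the boundary, and its image lies in $\{\|x\|_1\le1+t\}$. Its Jacobian $1+(1+t)\sgn x_1$ has the sign of $x_1$.

Let $\sigma$ be a cell with both colors. There is a PL homeomorphism of $\R^m$ carrying $\sigma$ to the cross-polytope and either prescribed side of $\sigma\cap\{u=0\}$ to the half $x_1\ge0$. For example, use pseudo-radial projection from an interior point at which $u=0$. Conjugating $\theta$ gives a PL map $\theta_\sigma$ that fixes $\partial\sigma$, has image in an arbitrarily small neighborhood of $\sigma$, and preserves orientation exactly on the prescribed side.

On $\sigma$, define $f$ as $\theta_\sigma$ followed by the affine extension of $f_0|_\sigma$. Prescribe the side so that the Jacobian of $f$ has the sign of $u$. On entirely white cells keep $f=f_0=\id$. The map $f$ is continuous, PL, nonsingular on each piece, and close to $f_0$. Subdivide to make it simplicial. Each of the sets $\{u>0\}$ and $\{u<0\}$ stays connected after the $(m-2)$-skeleton is removed, so $f$ is one-fold. \qed

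\paragraph{Proof of Theorem~\ref{th:prime}.}
We first show that every one-fold map $f$ is prime. Otherwise there are $\cX$, $\varepsilon$ and a sequence $\psi_k\phi_k\to f$ for which \eqref{eq:alt} always fails. Pass to a subsequence that consists of factorizations with radii tending to infinity and meshes tending to zero. By Lemma~\ref{le:sign}, we may assume that all are complete or all are lossless.

In the complete case, Lemma~\ref{le:straight} gives the second alternative in \eqref{eq:alt} for large $k$. In the lossless case, Lemma~\ref{le:sign}(a) gives $r_k\phi_k\to\id$. A further subsequence of $(\phi_k,r_k)$ consists of factorizations of the identity with radii tending to infinity and meshes tending to zero. These are complete, because the identity has no negative cells. Lemma~\ref{le:straight} now gives the first alternative. Both cases contradict our assumption.

For each one-fold $g$ and each $n\ge1$, choose an open neighborhood $\mathcal U_{g,n}$ as in the definition of primeness, for the ball of radius $n$ and tolerance $1/(2n)$. Shrink it so that its members are within $1/(2n)$ of $g$ on this ball. By the triangle inequality, every member of $\bigcap_n\bigcup_g\mathcal U_{g,n}$ is prime. This set is a dense $G_\delta$ by Lemma~\ref{le:dense} and Baire's theorem. \qed

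\paragraph{Proof of Theorem~\ref{th:collapse}.}
Let a prime map $f$ be a limit of cascades. Let $\cX,\cX'$ be closed balls about $0$ of radii $R$ and $R+1$, and let $0<\varepsilon<1$. In a cascade sufficiently close to $f$, each $\phi_i$ satisfies \eqref{eq:alt} on $\cX'$. The first alternative holds for $\phi_0$ and the second for $\phi_N$. So there are $i$ and $\gamma,\beta\in\cG$ with
$$
\|\gamma\phi_{i-1}-\id\|_{\cX'}<\varepsilon,\qquad \|\beta\phi_i-f\|_{\cX'}<\varepsilon .
$$
By Brouwer's theorem, each $x\in\cX$ equals $\gamma\phi_{i-1}(x')$ for some $x'\in\cX'$, and $|x-x'|<\varepsilon$. Then $\beta H_i\gamma^{-1}(x)=\beta\phi_i(x')$. Consequently
$$
\|\beta H_i\gamma^{-1}-f\|_\cX\le\varepsilon+\omega(\varepsilon),
$$
where $\omega$ is the modulus of continuity of $f$ on $\cX'$. This proves the first assertion.

If $\Cas(\cH)$ is universal, then (I) is immediate, and (II) follows because prime maps are dense. Conversely, composition is continuous on $\cC$, so the closure of $\Cas(\cH)$ is a semigroup. Under (I) it contains $\cG\cH\cG$, which is dense under (II). \qed

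\paragraph{Proof of Corollary~\ref{co:hybrid}.}
By Theorem~\ref{th:collapse}, the finitely many closures of the sets $\cG\cH_j\cG$ cover $\cC$. One of them has an interior point $g$, so it contains every map that agrees with $g$ on a certain compact set. Such a map can be prescribed freely on any ball disjoint from that set. The closure is invariant under translations of the input, so it is all of $\cC$. \qed

\section{Proof of the Depth-Independent Lower Bound}\label{ap:rate}

Let $m\ge5$. Constants $C$ depend only on $m$, and homology has integer coefficients. We say that a PL map $H$ \emph{carries} a prime number $q$ if some compact component of $\Delta_H$ has an element of order $q$ in $\sH_{m-2}$.

\paragraph{1. A thin polyhedron with $q$-torsion.}
We use repeated doubling, as in \cite{new}.

\begin{lemma}\label{le:K}
There is an integer $h=h(m)$ with the following property. For every prime $q<2^\ell$ there is a connected compact polyhedron $K\subset\R^{m-1}$ such that $\sH^2(K)$ has an element of order $q$, the closed $3m$-neighborhood $K^+$ retracts onto $K$, and
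$K^+\subset[5,h\ell-5]\times[5,h-5]^{m-2}$.
\end{lemma}

\noindent\textbf{Proof.}
View $\R^4\subset\R^{m-1}$ as time times $\R^3$. A \emph{loop} is the counterclockwise boundary of a horizontal, axis-parallel square in $\R^3$. Loops that move by piecewise linear translations and dilations, without collisions, sweep out disjoint polyhedral cylinders. At isolated times we may insert one of three planar pieces.
\begin{itemize}
\item \emph{Copy:} an annulus around a loop, after which its two boundary loops continue.
\item \emph{Add:} a square with holes bounded by given loops, after which its outer boundary continues.
\item \emph{Fill:} a disc bounded by a loop.
\end{itemize}
For $b\in\{0,1\}$, fix a block of unit duration that begins and ends with two loops in a standard position, and uses copies and additions to realize $(x,y)\mapsto(2x+by,y)$. Concatenate $\ell$ blocks according to the binary digits of $q$, starting with the most significant. Fill the loop $x$ at the first and last instants. The resulting polyhedron $K$ is connected.

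By the Mayer--Vietoris sequence, $\sH_1(K)$ contains the group generated by the loops of the cylinders modulo the relations imposed by the planar pieces. This group is $\langle y\mid qy=0\rangle$. The universal coefficient theorem gives an element of order $q$ in $\sH^2(K)$.

Only finitely many pieces are used. So all these polyhedra are full subcomplexes of one triangulation of $\R^{m-1}$ that is periodic in time, and they have bounded cross-section. A neighborhood of fixed radius therefore retracts onto each. A fixed dilation and translation finish the proof. \qed

\paragraph{2. A one-fold target.}
Write $x=(a,t)\in\R^{m-1}\times\R$ and $\Omega=[0,h\ell]\times[0,h]^{m-2}$. Define $G(a,t)=(a,g(a,t))$, where $g$ is affine on Kuhn cells. At lattice points put $g(a,t)=t$, except that for $a\in\Omega$,
$$
\big(g(a,0),\dots,g(a,5)\big)=
\begin{cases}
(0,4,3,2,1,5)&\text{if }a_1\le2,\\
(0,3,1,4,2,5)&\text{if }\dist(a,K)\le m+1,\\
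(0,2,1,4,3,5)&\text{otherwise.}
\end{cases}
$$
Each Kuhn cell has exactly one vertical edge, and its sign is that of the increment of $g$ along this edge. Let $[a,j]$ denote the edge from $(a,j)$ to $(a,j+1)$. The cells around one edge are connected through facets. They are adjacent to cells around $[a\pm e_i,j]$, and to cells around $[a+\mathbf 1,j+1]$, where $\mathbf 1=(1,\dots,1)$.

The negative edges are $[a,1]$ and $[a,3]$ for $a\in\Omega$, together with $[a,2]$ for $a\in\Omega$, $a_1\le2$. These three boxes of edges are linked through $[0,1]$, $[\mathbf 1,2]$ and $[2\cdot\mathbf 1,3]$. Each positive edge is joined to infinity by positive edges at its own level. Hence $G$ is one-fold.

All the maps $G$ have a common Lipschitz constant $\kappa\ge1$. Put $\eta=1/(100\kappa)$ and $B=[-12,h\ell+12]\times[-12,h+12]^{m-1}$. Up to integer translations, only finitely many affine pieces occur. Choose one fine $\Z^m$-periodic triangulation $\mathcal T$ in which all integer translates of their images are subcomplexes, and pull it back to obtain $\mathcal S$. Both meshes can be made at most $\eta$. \emph{Thus the tolerance $\delta$ in \eqref{eq:delta} depends only on $m$, and not on $q$ or $\ell$.}

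Let $X=K^+\times[0,2]$ and $X'=K^+\times[3,5]$. We claim that
\begin{equation}\label{eq:gap}
|G(x)-G(x')|\ge1\qquad\text{for }(x,x')\in\partial(X\times X').
\end{equation}
Write $x=(a,t)$ and $x'=(a',t')$. We may assume $|a-a'|<1$. If $t\in\{0,2\}$, then $g(x)\le1$ and $g(x')\ge2$. If $t'\in\{3,5\}$, then $g(x)\le3$ and $g(x')\ge4$. If $a$ or $a'$ lies in $\partial K^+$, only the last profile is involved, so $g(x)\le2$ and $g(x')\ge3$. This proves the claim.

\paragraph{3. The switching module carries $q$.}

\begin{lemma}\label{le:carry}
Suppose $(\phi,\psi H)$ is a lossless factorization of $G$ on $B$, and $(H\phi,\psi)$ is a complete one. Then $H\notin\cG$, and if $H$ is PL, it carries $q$.
\end{lemma}

\noindent\textbf{Proof.}
Take $W$ from \eqref{eq:W} and $r$ from Lemma~\ref{le:sign}(a), both for the first factorization. The open set $W'=\{z\in W:\psi H(z)\in\inte B_6\}$ satisfies $\phi(B_7)\subset W'\subset\phi(B_5)$. Put
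$$
O=\{(z,z')\in W'\times W':(r(z),r(z'))\in\inte(X\times X')\},\qquad Z=O\cap\Delta_H .
$$
The set $Z$ is open in $\Delta_H$. Applying \eqref{eq:TR} to $H\phi$ gives
$$
|G(r(z))-G(r(z'))|\le2\delta+6\kappa\eta\le\tfrac12\qquad\text{on }Z.
$$
A limit point of $Z$ has the form $(\phi(x),\phi(x'))$ with $x,x'\in B_5$. Its image under $r\times r$ lies in $X\times X'$, and in the interior by \eqref{eq:gap}. The points $x,x'$ are within $3\eta$ of $X,X'$, so they lie in $B_7$. The limit point therefore belongs to $O$. Hence $Z$ is compact.

Let $\vartheta\in\sH^m(O,O\setminus Z)$ be the pullback of a generator of $\sH^m(\R^m,\R^m\setminus0)$ under $H(z)-H(z')$. Let $\zeta\in\sH^2(K)$ have order $q$. Define $\pi:O\to K$ by taking the first $m-1$ coordinates of $r(z)$ and retracting $K^+$ onto $K$. The class
$$
\xi=\pi^*\zeta\smile\vartheta\in\sH^{m+2}(O,O\setminus Z)
$$
satisfies $q\xi=0$. We show that $\xi\ne0$.

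For $a\in K$, put $x_a=(a,5/6)$ and $x_a'=(a,25/6)$. Both have $G$-image $(a,5/2)$. Let $D\subset\R^m$ be the closed ball of radius $1/10$ about $0$. On $x'_a+D$, the map $G$ is affine with linear part $\mathrm{diag}(1,\dots,1,3)$. By \eqref{eq:TR}, the formula
$$
\iota(a,v)=\big(\phi(x_a),\phi(x'_a+v)\big)
$$
defines a map of pairs $(K\times D,K\times\partial D)\to(O,O\setminus Z)$. Since $r\phi$ is within $3\eta$ of the identity, $\pi\iota$ is homotopic to the projection onto $K$. Since $K$ is connected, $\iota^*\vartheta$ is $\pm\nu$ times the generator $[D]$ coming from $\sH^m(D,\partial D)$, where for any $a\in K$,
$$
\nu=\deg\big(H\phi,\ x'_a+\inte D,\ H\phi(x_a)\big).
$$

Let $\sigma$ be a cell of $\mathcal S$ containing $x_a$. Its image has diameter at most $\eta$, so by \eqref{eq:TR} we may replace $x_a$ by $b_\sigma$ without changing this degree. The part of $x'_a+D$ over $\inte G(\sigma)$ is the interior of exactly one cell $\sigma'$. Excision and Lemma~\ref{le:sign}(b) give $\nu=\pm1$. By the K\"unneth formula, $\iota^*\xi=\pm\zeta\times[D]\ne0$.

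So $\xi$ has order $q$, and in particular $Z\ne\emptyset$. For $H\in\cG$, the set $\Delta_H$ is the diagonal, which has no nonempty compact open subset. Thus $H\notin\cG$. If $H$ is PL, then $Z$ is a polyhedron made of compact components of $\Delta_H$. Excision and Alexander duality give
$$
\sH^{m+2}(O,O\setminus Z)\cong\sH^{m+2}(\R^{2m},\R^{2m}\setminus Z)\cong\sH_{m-2}(Z).
$$
Hence $H$ carries $q$. \qed

\paragraph{4. An architecture carries few primes.}
The partition of parameter space below follows the method of \cite{gj,bhlm}.

\begin{lemma}\label{le:count}
At most $2^{CM}$ primes are carried by members of $\cH$.
\end{lemma}

\noindent\textbf{Proof.}
We use two standard facts. First, $S$ polynomials of degree at most $D$ in $P$ real variables realize at most $(CSD)^P$ sign vectors \cite{war,gj}. Second, take $n$ affine forms on $\R^{2m}$, including the coordinates and the constant $1$. The signs of the maximal minors of their coefficient matrix determine the sign vectors of all faces of the arrangement, the face poset, and which faces are bounded \cite{om}. There are at most $R=(2n+1)^{2m}$ faces.

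Run two copies of the module on $(z,z')$. For each on/off pattern of the $2U$ units, every preactivation and every coordinate of $H(z)-H(z')$ becomes an affine form. Its coefficients are polynomials of degree at most $L+1$ in the parameters. Using all patterns gives $n\le2^{CU}$ forms. The signs of the minors then divide parameter space into at most $2^{CPU}$ classes.

Alternatively, build the classes layer by layer. Suppose a class determines which patterns of the first $j-1$ layers occur at some input. Add the forms of layer $j$ for these patterns only, and refine the class by the signs of all minors. This determines the patterns of the first $j$ layers that occur. Each pattern has at most $(4U+1)^{2m}$ extensions, so $n\le(2U)^{CL}$ throughout. Each of the $L+1$ rounds, including the output, multiplies the number of classes by at most $(2U)^{CLP}$. This gives at most $(2U)^{CL^2P}$ classes.

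Use the better construction. It has at most $2^{CM}$ classes, and $R\le2^{CM}$. The sign vector of a face determines its activation pattern, and hence whether it lies in $\Delta_H$. So within one class, the union of the compact components of $\Delta_H$ is a regular cell complex of fixed combinatorial type with at most $R$ faces. Its boundary matrices have entries $0,\pm1$. The order of the torsion in $\sH_{m-2}$ divides a nonzero minor of such a matrix, so it is at most $R!$ and has at most $R^2$ prime factors. Sum over the classes. \qed

\paragraph{5. Proof of Theorem~\ref{th:rate}.}
For large $\ell$ there are at least $2^{\ell/2}$ primes below $2^\ell$. By Lemma~\ref{le:count}, we can choose an integer $2\le n\le CM^{1/m}$ and a prime $q<2^\ell$, where $\ell=n^m$, that no member of $\cH$ carries. Construct $G$ and $B$ for this $q$.

Let $B^+$ be the box obtained by enlarging $B$ by one unit on each side. It has length $O(n^m)$ and bounded cross-section. Take a Hamiltonian path in the grid $\{1,\dots,n\}^m$, round its corners, and parametrize a thin tubular neighborhood by a parallel normal frame. This gives an embedding $e:B^+\to[0,\lambda]^m$, where $\lambda=n+1$, such that
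$$
C_0^{-1}\min\{1,|x-x'|\}\le|e(x)-e(x')|\le C_0|x-x'|
$$
for a constant $C_0=C_0(m)$. By invariance of domain, $e(B^+)$ contains the open $C_0^{-1}$-neighborhood of $e(B)$.

Let $\tilde G=eGe^{-1}$ on $e(B^+)$ and $\tilde G=\id$ elsewhere. This map is Lipschitz with a constant depending only on $m$. Mollify it at a fixed small scale to obtain $G^\sharp$ within $\delta/(2C_0)$ of $\tilde G$. The derivatives of $G^\sharp$ of orders $1,\dots,s$ are bounded in terms of $m$ and $s$, and $|G^\sharp|\le C\lambda$ on $[0,\lambda]^m$. Since $s\ge1$, for a small $c_1=c_1(m,s)>0$ the target
$$
f(x)=c_1\lambda^{-s}G^\sharp(\lambda x)
$$
belongs to $\mathcal B^s$.

Suppose $F=H_N\cdots H_1$, with $H_i\in\cH\cup\cG$, satisfies $\|F-f\|_{[0,1]^m}\le c_1\lambda^{-s}\delta/(2C_0)$. Then $\tilde F(x)=c_1^{-1}\lambda^sF(x/\lambda)$ is within $\delta/C_0$ of $\tilde G$ on $[0,\lambda]^m$. It follows that $\tilde Fe(B)\subset e(B^+)$ and $\|e^{-1}\tilde Fe-G\|_B\le\delta$.

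Let $\bar e\in\cC$ extend $e^{-1}$. For $0\le i\le N$, the maps
$$
\phi_i(x)=H_i\cdots H_1\big(e(x)/\lambda\big),\qquad
\psi_i(z)=\bar e\big(c_1^{-1}\lambda^s\,H_N\cdots H_{i+1}(z)\big)
$$
form a factorization of $G$ on $B$. It is lossless for $i=0$, because $\phi_0$ is injective. It is complete for $i=N$, because $\psi_N$ is injective on $\phi_N(B)$. By Lemma~\ref{le:sign}, there is an $i$ for which factorization $i-1$ is lossless and factorization $i$ is complete.

By Lemma~\ref{le:carry}, the module $H_i$ belongs to $\cH$ and carries $q$. This contradicts the choice of $q$. Every cascade therefore has error greater than $c_1\lambda^{-s}\delta/(2C_0)\ge cM^{-s/m}$. \qed

\end{document}
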